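# A Primal-dual Interior Point Method for Convex Quadratic Programming with $O(1)$ Factorizations and $O(\sqrt m)$ Solves per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior point and QP-free methods often solve several linear systems with one coefficient matrix. We study how much the extra solves are worth for convex quadratic programs with $m$ inequality constraints. We assume exact arithmetic, a standard rank condition and a strictly feasible primal-dual starting point. For every integer $b\ge1$ we give a deterministic method whose iteration consists of one factorization and $O(b)$ solves, and which changes the weights of fewer than $3b$ constraints between factorizations. After an initial centering phase, the duality gap decreases at the R-linear rate $(1+b/\sqrt m)^{-2}$. For $b=\lfloor\sqrt m\rfloor$, each digit of accuracy therefore costs $O(1)$ factorizations and $O(\sqrt m)$ solves, with linear additional work per solve. The classical bounds are $O(\sqrt m)$ factorizations or $O(m)$ rank-one updates per digit. We also show that, up to the constant in front of $b$, no deterministic method gains more from $b\le m/44$ solves with the Newton matrix at a central point, even in linear programming.

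**AMS subject classifications:** 65K05, 90C20, 90C51, 90C60

**Key words:** convex quadratic programming, primal-dual interior point method, same coefficient matrix, working set, complexity.

## 1. Introduction

We study the convex quadratic program

$$
\text{(P)}\qquad \min\ f_0(x)=\tfrac12x^{\mathrm T}Hx+g^{\mathrm T}x\qquad \text{s.t.}\quad A^{\mathrm T}x\le h,\quad B^{\mathrm T}x=h',
$$

where $H\in R^{n\times n}$ is symmetric positive semidefinite, $A\in R^{n\times m}$ and $B\in R^{n\times l}$. Linear programs and the convex subproblems of SQP methods have this form.

Primal-dual interior point methods and QP-free methods obtain their directions from systems of linear equations (SLEs) with the coefficient matrix

$$
M(\lambda,s)=\begin{pmatrix}H&A&B\\ \mathrm{diag}(\lambda)A^{\mathrm T}&-\mathrm{diag}(s)&0\\ B^{\mathrm T}&0&0\end{pmatrix},\tag{1.1}
$$

where $\lambda$ and $s$ are the current multipliers and slacks. A new matrix requires a *factorization*. A new right-hand side requires only a *solve* with the existing factors, which is usually far cheaper. For this reason Li, Lv and Jian [14], continuing the work in [1, 23] on general constrained optimization, arranged for all two or three SLEs of an iteration to share one matrix, and reduced its size with a working set. Their design raises a quantitative question: how many factorizations can be saved by solving $b$ SLEs per matrix?

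The benchmark is short-step path following, due to Renegar [24] for linear programming, and to Kojima et al. [11] and Monteiro and Adler [19] for (P). It divides the duality gap by a constant with $O(\sqrt m)$ factorizations and as many solves. For linear programming, Lee and Sidford [13] replaced $\sqrt m$ by $\widetilde O(\sqrt{\mathrm{rank}\,A})$, again with a new matrix at every step. Here $\widetilde O$ hides logarithmic factors.

Reusing a factorization is very effective in practice, as in the correctors of Mehrotra [18] and Gondzio [5]. However, the worst-case analyses of higher-order steps [20] and quasi-Newton steps [6] give no reduction of the order $\sqrt m$. Splitting methods such as [15] use a single factorization, but their bounds are polynomial in the reciprocal of the accuracy.

Another approach is Karmarkar's partial updating [10], which corrects only those diagonal weights that have drifted too far; see also [7, 19, 22]. Dividing the gap by a constant then takes $O(m)$ rank-one updates, each of which can be carried out with a solve. Over $j$ short steps about $j^2$ weights may have to be corrected [2]. In this accounting, $b$ solves replace only about $\sqrt b$ factorizations.

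Two recent results are closer to ours. The preprint [25] reduces a long step for a linear program to a nonlinear fixed-point equation with a fixed matrix, and thereby solves linear programs in matrix multiplication time. That is a bound on dense arithmetic, and writing out such a matrix takes $m$ solves. Karmarkar, O'Carroll and Sidford [9] solve matrix games to accuracy $\varepsilon$ with $\widetilde O(\varepsilon^{-2/3})$ matrix-vector products, which is nearly optimal for deterministic methods on general games [12]. If a long step for a linear program is posed as such a game, the accuracy needed is of order $1/m$, and their bound becomes $\widetilde O(m^{2/3})$ solves.

We show that $O(b)$ solves can replace $b$ factorizations for every $b\le\sqrt m$. We work in exact arithmetic, under the rank condition (A1) and the strict feasibility condition (A2) below. Let $\kappa$ be the ratio of the largest to the smallest initial product $\lambda_is_i$, and put $L=\log(2\kappa/\varepsilon)$. The method has the following properties.

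- An iteration uses one factorization and at most $409b$ solves. Apart from these, it solves only SLEs on a working set of fewer than $3b$ constraints.
- After $2+\lceil L/\log(1+b/\sqrt m)\rceil$ iterations, the duality gap is at most $\varepsilon$ times its initial value.
- With $b=\lfloor\sqrt m\rfloor$, the method needs $O(L)$ factorizations and $O(\sqrt m\,L)$ solves. The remaining work is $O(n+m+l)$ per solve.
- For $b\le m/44$, the progress of one iteration from a central point is optimal up to the constant in front of $b$, among deterministic methods that see $A$ only through solves with that point's matrix.

Several ingredients are known. We follow targets for $\sqrt{\lambda_is_i}$ as in [8]. The inner iteration is a relaxed Peaceman–Rachford splitting [16] with averaged iterates, as in [3]. Weights are changed by rank-one updates as in [10], and the idea of charging an unsuccessful step to such an update appears in [9]. The lower bound uses a resisting oracle in the manner of Nemirovsky [21]. The new elements are the rule that decides when and how to change a weight, and inequality (3.3), which bounds the distance to the target and the number of changes at the same time.

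Section 2 presents the algorithm and its linear algebra. Section 3 proves global convergence and the complexity bounds, and Section 4 proves the lower bound. Section 5 compares operation counts, and Section 6 concludes.

## 2. The algorithm

Products, quotients, square roots, maxima and inequalities of vectors are taken componentwise. We write $e$ for the vector of ones, $e_j$ for the $j$th unit vector, $\|\cdot\|$ for the Euclidean norm and $t_{\min}$ for the smallest component of $t$. For $w=(x,y,\lambda,s)$, define

$$
\begin{aligned}
\mathcal F&=\{w:\ Hx+g+A\lambda+By=0,\ \ A^{\mathrm T}x+s=h,\ \ B^{\mathrm T}x=h'\},\\
\mathcal F^+&=\{w\in\mathcal F:\ \lambda>0,\ s>0\},\qquad v(w)=\sqrt{\lambda s}\quad(w\in\mathcal F^+).
\end{aligned}
$$

Thus $\|v(w)\|^2=\lambda^{\mathrm T}s$ is the duality gap. A *direction* is a difference of two points of the affine set $\mathcal F$. Square roots count as arithmetic operations. We make two assumptions.

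**(A1)** $B$ has full column rank, and $\ker H\cap\ker A^{\mathrm T}\cap\ker B^{\mathrm T}=\{0\}$.

**(A2)** A point $w^0\in\mathcal F^+$ is given.

**Remark 2.1.** Assumption (A1) serves only to make (1.1) nonsingular. We do not assume independence of the active gradients, strict complementarity or uniqueness of the solution. Standard auxiliary problems that satisfy (A2) are described in [11, 19].

**Algorithm 2.1.**

*Parameters:* an integer $b\ge1$, and $\sigma=1+b/\sqrt m$, $\ \zeta=2b/\sigma$, $\ T=200b$.

*Data:* $w^0\in\mathcal F^+$. Set $t^0=v(w^0)$ and $k=0$.

**Step 1.** *Move the target.* If the components of $t^k$ are not all equal, set

$$
t=\max\{t^k,\ \sigma t^k_{\min}e\},\qquad \omega=50b.\tag{2.1a}
$$

Otherwise set

$$
t=t^k/\sigma,\qquad \omega=50b/\sigma^2.\tag{2.1b}
$$

**Step 2.** *Factorize.* Factorize $M_k=M(\lambda^k,s^k)$, and set

$$
d=d^k:=\sqrt{\lambda^k/s^k},\quad c=\omega v(w^k)/t,\quad p=q=z=0,\quad J=\emptyset,\quad \tau=0,\quad \bar w=w^k.
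$$

**Step 3.** *Compute a trial point.* Put $r=\sqrt{e+p^2}+z$. Using $M_k$ as in Lemma 2.2, find $\hat w\in\mathcal F$ such that

$$
\hat\lambda/d+d\hat s=2tr.\tag{2.2}
$$

Put $a=(\hat\lambda/d-d\hat s)/(2t)$.

**Step 4.** *Ratio test and averaging.* Let $\alpha$ be the largest number in $(0,\min\{1,T-\tau\}]$ such that $(1-\alpha)q+\alpha a^2\le36\zeta^2e$. Update simultaneously

$$
\begin{aligned}
\bar w&:=\frac{(\omega+\tau)\bar w+\alpha\hat w}{\omega+\tau+\alpha},&\qquad \tau&:=\tau+\alpha,\\
p&:=(1-\alpha)p+\alpha a,& q&:=(1-\alpha)q+\alpha a^2,\\
c&:=c+\alpha z,& z&:=(1-\alpha)z.
\end{aligned}\tag{2.3}
$$

**Step 5.** *Rescale.* For every $i$ with $q_i=36\zeta^2$, include $i$ in the working set $J$ and update simultaneously

$$
d_i:=d_i\sqrt{\frac{c_i+p_i}{c_i-p_i}},\qquad c_i:=\sqrt{c_i^2-p_i^2},\qquad p_i:=0,\qquad q_i:=0,\qquad z_i:=\zeta.\tag{2.4}
$$

**Step 6.** *Update.* If $\tau<T$, return to Step 3. Otherwise set $w^{k+1}=\bar w$, $t^{k+1}=t$ and $k:=k+1$, and return to Step 1.

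We call one execution of Steps 3–5 a *pass*, and one application of (2.4) a *rescaling*. Since $\sigma\le1+b\le2b$, we have $\zeta\ge1$. Each pass begins with $q<36\zeta^2e$, so the number $\alpha$ in Step 4 exists.

**Remark 2.2.** By (2.2) and the definition of $a$,

$$
\hat\lambda=td(r+a),\qquad \hat s=t(r-a)/d,\qquad \hat\lambda\hat s=t^2(r^2-a^2).\tag{2.5}
$$

If $z=0$ and $a=p$, then $\hat w\in\mathcal F^+$ and $v(\hat w)=t$. With $z=0$ and $\alpha=1$, the update $p:=a$ is the Peaceman–Rachford iteration for finding this point. In general $\hat\lambda$ and $\hat s$ have negative components. Only the average $\bar w$ is kept in $\mathcal F^+$.

**Remark 2.3.** Unlike the working set in [14], $J$ does not estimate the active set. It consists of the constraints whose weights have been changed. A weight $d_i$ may be far from $\sqrt{\bar\lambda_i/\bar s_i}$ without being changed. It is changed only after the trial products $\hat\lambda_i\hat s_i$ have accumulated a large negative sum. The gap at $\bar w$ is nonnegative, so this can happen only a few times.

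We first record the properties of $\mathcal F$ that are used below.

**Lemma 2.1.** *Suppose that (A1) and (A2) hold.*

(i) *The function $\lambda^{\mathrm T}s$ is convex on $\mathcal F$.*

(ii) *If $w\in\mathcal F^+$, then $x$ is feasible and $f_0(x)$ exceeds the optimal value by at most $\lambda^{\mathrm T}s$.*

(iii) *$M(\lambda,s)$ is nonsingular for all $\lambda,s>0$. For all $d>0$ and $\rho\in R^m$, exactly one direction satisfies $\Delta\lambda/d+d\,\Delta s=\rho$.*

*Proof.* Any two directions satisfy

$$
\Delta\lambda^{\mathrm T}\Delta s'=-(A\Delta\lambda)^{\mathrm T}\Delta x'=\Delta x^{\mathrm T}H\Delta x'.\tag{2.6}
$$

In particular $\Delta\lambda^{\mathrm T}\Delta s\ge0$, which gives (i).

If $x'$ is feasible with slack $s'$, then

$$
f_0(x')-f_0(x)\ge(Hx+g)^{\mathrm T}(x'-x)=\lambda^{\mathrm T}(s'-s)\ge-\lambda^{\mathrm T}s.
$$

This gives (ii).

A null vector $(\Delta x,\Delta\lambda,\Delta y)$ of $M(\lambda,s)$, together with $\Delta s=-A^{\mathrm T}\Delta x$, is a direction with $\lambda\Delta s+s\Delta\lambda=0$. By (2.6),

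$$
0\le\Delta x^{\mathrm T}H\Delta x=-\sum_i (s_i/\lambda_i)\Delta\lambda_i^2 .
$$

Hence $\Delta\lambda=\Delta s=0$ and $H\Delta x=0$, and (A1) gives $\Delta x=0$ and $\Delta y=0$. Finally, the conditions on the direction in (iii) form the SLE with matrix $M(d,e/d)$ and right-hand side $(0,-\rho,0)$. □

The next lemma shows that changing weights does not call for a new factorization.

**Lemma 2.2.** *Suppose that (A1) and (A2) hold, that $w^k\in\mathcal F^+$, and that $d$ stays positive. Then Step 3 can be carried out with two solves with $M_k$, and a rescaling with at most one. Each needs $O(n+m+l+|J|^2)$ further operations and no other access to $H$, $A$ or $B$.*

*Proof.* Let $\Delta(\rho)$ be the direction with $\Delta\lambda/d^k+d^k\Delta s=\rho$. It is obtained from the single solve

$$
M_k(\Delta x,\Delta\lambda,\Delta y)=(0,\,-v(w^k)\rho,\,0),
$$

followed by $\Delta s=(\rho-\Delta\lambda/d^k)/d^k$. Define the matrix $P$ by $P\rho=\Delta\lambda/d^k$, so that $d^k\Delta s=(I-P)\rho$. By (2.6), $P^{\mathrm T}(I-P)$ is symmetric, and hence so is $P$.

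Put $D=\mathrm{diag}(d/d^k)$ and $\eta=2tr-\lambda^k/d-ds^k$. Then $\hat w=w^k+\Delta(\rho)$ satisfies (2.2) if and only if

$$
\big[D+(D^{-1}-D)P\big]\rho=\eta.\tag{2.7}
$$

By Lemma 2.1(iii), this matrix is nonsingular for every $d>0$. Its rows outside $J$ are rows of the identity. Therefore its principal submatrix $E$ on $J$ is nonsingular, and $\rho_i=\eta_i$ for $i\notin J$. Let $\eta'$ be $\eta$ with the components in $J$ set to zero. Then (2.7) reduces to

$$
E\rho_J=\eta_J-\big[(D^{-1}-D)P\eta'\big]_J.\tag{2.8}
$$

We store $P_{JJ}$ and $E^{-1}$. One solve gives $P\eta'$, (2.8) gives $\rho$, and a second solve gives $\Delta(\rho)$.

Rescalings are processed one at a time. If $i$ is new to $J$, one solve gives $Pe_i$, and by symmetry the new row and column of $P_{JJ}$. Before $d_i$ is changed, the enlarged matrix $E$ is block triangular with a unit last row, so its inverse is found in $O(|J|^2)$ operations. Changing $d_i$ then alters one row of $E$ and leaves it nonsingular. The Sherman–Morrison formula updates $E^{-1}$ in $O(|J|^2)$ operations. □

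It remains to see that (2.4) makes sense. We consider an iteration in which

$$
w^k\in\mathcal F^+,\qquad \omega v(w^k)\ge20\zeta t.\tag{2.9}
$$

The proof of Theorem 3.1 will show that (2.9) always holds. Let $N_i$ be the number of rescalings of index $i$ made so far in the iteration, and put

$$
\chi_i=\begin{cases}q_i,&N_i=0,\\ 36\zeta^2,&N_i\ge1.\end{cases}
$$

The rescalings of index $i$ divide the passes into consecutive groups, which we call the *epochs* of $i$.

**Lemma 2.3.** *Suppose that (A1), (A2) and (2.9) hold. Then, after each execution of Step 2, 4 or 5, every index $i$ satisfies*

$$
p_i^2\le q_i\le36\zeta^2,\qquad c_i>0,\qquad c_i^2-p_i^2\ge\Big(\frac{\omega v_i(w^k)}{t_i}\Big)^2-\chi_i>(18\zeta)^2.\tag{2.10}
$$

*In particular $c_i>|p_i|$, so every pass is well defined and $d$ stays positive.*

*Proof.* We omit the index $i$. The strict inequality at the end of (2.10) follows from (2.9) and $400-36>18^2$.

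Let $\theta=1-\prod(1-\alpha)\in[0,1]$, where the product is over the passes made so far in the current epoch. An epoch starts with $p=q=0$. By (2.3), there are weights $\pi_j\ge0$ with sum $\theta$ such that $p=\sum\pi_ja_j$ and $q=\sum\pi_ja_j^2$, where $a_j$ is the value of $a$ in pass $j$. The Cauchy–Schwarz inequality and the ratio test give

$$
p^2\le\theta q,\qquad q\le36\zeta^2.\tag{2.11}
$$

In the first epoch $z=0$ and $c=\omega v(w^k)/t$, so (2.10) follows from (2.11). A rescaling preserves $c^2-p^2$, and the first one occurs at $q=36\zeta^2$. Hence (2.10) also holds at the start of the second epoch.

Now take any later epoch at whose start (2.10) holds, and let $c_*>18\zeta$ be the value of $c$ at that time. By (2.3), we have $z=(1-\theta)\zeta$ and $c=c_*+\theta\zeta$ throughout the epoch. Using (2.11),

$$
c^2-p^2\ge c_*^2+2c_*\theta\zeta-36\theta\zeta^2\ge c_*^2.
$$

Thus (2.10) holds during this epoch and at the start of the next. The lemma follows by induction. □

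## 3. Global convergence

In Lemmas 3.1–3.3 we assume (A1), (A2) and (2.9). Unmarked variables denote their values at the end of an arbitrary pass. The index $j$ runs over the passes made so far in the iteration, so that

$$
\tau=\sum_j\alpha_j,\qquad (\omega+\tau)\bar w=\omega w^k+\sum_j\alpha_j\hat w^j .
$$

We first bound the complementarity products of the average from below.

**Lemma 3.1.** *We have $\bar w\in\mathcal F^+$, and for every $i$,*

$$
(\omega+\tau)v_i(\bar w)\ge\tau t_i+\max\Big\{0,\ \omega v_i(w^k)-\frac{t_i\chi_i}{20}\Big\}.\tag{3.1}
$$

*Proof.* We omit the index $i$, and let $d_j$ and $p_j$ be the values used in Step 3 of pass $j$. We claim that

$$
\begin{aligned}
(\omega+\tau)\bar\lambda/t&=d(c+p)+\sum_j\alpha_jd_j\Big(\sqrt{1+p_j^2}+p_j\Big),\\
(\omega+\tau)\bar s/t&=\frac{c-p}{d}+\sum_j\frac{\alpha_j}{d_j}\Big(\sqrt{1+p_j^2}-p_j\Big).
\end{aligned}
$$

Both identities hold after Step 2. By (2.5), Step 4 increases the left side of the first one by

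$$
\alpha d(r+a)=\alpha d\big(\sqrt{1+p^2}+p\big)+d\big(\alpha z+\alpha(a-p)\big).
$$

By (2.3), the last term is exactly the increase of $d(c+p)$. In the same way,

$$
\frac{\alpha(r-a)}d=\frac{\alpha}{d}\big(\sqrt{1+p^2}-p\big)+\frac{\alpha z-\alpha(a-p)}{d},
$$

and the last term is the increase of $(c-p)/d$. A rescaling changes neither $d(c+p)$ nor $(c-p)/d$. This proves the claim.

All terms on the right sides are positive by Lemma 2.3, so $\bar\lambda>0$ and $\bar s>0$. The two terms belonging to pass $j$ have product $\alpha_j^2$. The Cauchy–Schwarz inequality therefore yields

$$
(\omega+\tau)v(\bar w)/t\ge\sqrt{c^2-p^2}+\tau .
$$

Put $X=\omega v(w^k)/t$, so that $X\ge20$. By (2.10),

$$
\sqrt{c^2-p^2}\ge\sqrt{X^2-\chi}\ge X-\chi/X\ge X-\chi/20,
$$

and (3.1) follows. □

Next we bound the products of the trial points from above.

**Lemma 3.2.** *For every $i$,*

$$
\sum_j\alpha_j\hat\lambda_i^j\hat s_i^j\le t_i^2\big(\tau-q_i-22\zeta^2N_i\big).\tag{3.2}
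$$

*Proof.* We omit the index $i$ and consider the values at Step 3 of one pass. We have $p^2\le q\le36\zeta^2$, $\ 0\le z\le\zeta$ and $\zeta\ge1$. Hence $2\sqrt{1+p^2}+z\le(2\sqrt{37}+1)\zeta\le14\zeta$. By (2.5),

$$
\frac{\alpha\hat\lambda\hat s}{t^2}=\alpha+\alpha(p^2-a^2)+\alpha z\big(2\sqrt{1+p^2}+z\big)\le\alpha-\alpha(a^2-q)+14\zeta\,\alpha z.
$$

The quantity $\alpha(a^2-q)$ is the increase of $q$ in Step 4. Each rescaling lowers $q$ by $36\zeta^2$, so these increases add up to the current value of $q$ plus $36\zeta^2N$.

The quantity $\alpha z$ is the decrease of $z$ in Step 4. Its sum is zero over the first epoch, and at most $\zeta$ over each of the $N$ later epochs. Summing over all passes gives (3.2), since $36-14=22$. □

Together, the two estimates give the main inequality.

**Lemma 3.3.** *We have*

$$
(\omega+\tau)\,\|v(\bar w)-t\|^2+18\zeta^2\sum_{i=1}^mt_i^2N_i\ \le\ \omega\,\|v(w^k)-t\|^2.\tag{3.3}
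$$

*Proof.* The point $\bar w$ is a convex combination of $w^k$ and the points $\hat w^j$, all of which lie in $\mathcal F$. Lemma 2.1(i) and Lemma 3.2 give

$$
(\omega+\tau)\|v(\bar w)\|^2\le\omega\|v(w^k)\|^2+\tau\|t\|^2-\sum_it_i^2\big(q_i+22\zeta^2N_i\big).\tag{3.4}
$$

Lemma 3.1 gives

$$
-2(\omega+\tau)\,t^{\mathrm T}v(\bar w)\le-2\tau\|t\|^2-2\omega\,t^{\mathrm T}v(w^k)+\frac1{10}\sum_it_i^2\chi_i .
$$

Add these two inequalities, and add $(\omega+\tau)\|t\|^2$ to both sides. The multiples of $\tau\|t\|^2$ on the right cancel, leaving

$$
(\omega+\tau)\|v(\bar w)-t\|^2\le\omega\|v(w^k)-t\|^2-\sum_it_i^2\Big(q_i+22\zeta^2N_i-\frac{\chi_i}{10}\Big).
$$

Since $\chi_i/10\le q_i+4\zeta^2N_i$, we obtain (3.3). □

We can now state the main result. Put

$$
\kappa=\frac{\max_i\lambda_i^0s_i^0}{\min_i\lambda_i^0s_i^0},\qquad k_0=\Big\lceil\frac{\log\kappa}{2\log\sigma}\Big\rceil .
$$

**Theorem 3.1.** *Suppose that (A1) and (A2) hold, and let $b\ge1$ be any integer. In exact arithmetic, Algorithm 2.1 is well defined and all its iterates lie in $\mathcal F^+$. Moreover:*

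(i) *Each iteration makes fewer than $3b$ rescalings and at most $203b$ passes. It uses one factorization, at most $409b$ solves and $O\big(b(n+m+l+b^2)\big)$ further operations.*

(ii) *For all $k\ge k_0$,*

$$
(\lambda^k)^{\mathrm T}s^k\le4\Big(1+\frac b{\sqrt m}\Big)^{-2(k-2k_0)}(\lambda^0)^{\mathrm T}s^0.\tag{3.5}
$$

*The right side also bounds the difference between $f_0(x^k)$ and the optimal value.*

*Proof.* We prove (i) by induction, together with the statement

$$
w^k\in\mathcal F^+,\qquad v(w^k)\ge\tfrac45t^k,\qquad \|v(w^k)-t^k\|\le\frac b\sigma\,t^k_{\min}.\tag{3.6}
$$

This holds for $k=0$. Suppose that it holds for $k$.

*Step A. The new target.* We show that (2.9) holds and that

$$
\omega\|v(w^k)-t\|^2\le50b\,\zeta^2t_{\min}^2.\tag{3.7}
$$

In case (2.1a) we have $t\le\sigma t^k$, and so $\omega v(w^k)\ge40bt/\sigma=20\zeta t$. Also $t_{\min}=\sigma t^k_{\min}$ and

$$
\|t-t^k\|\le(\sigma-1)\sqrt m\,t^k_{\min}=b\,t^k_{\min}.
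$$

Hence $\|v(w^k)-t\|\le2b\,t^k_{\min}=\zeta t_{\min}$, which gives (3.7).

In case (2.1b) we have $t^k=\sigma t$ and $\omega=50b/\sigma^2$, and again $\omega v(w^k)\ge40bt/\sigma$. Both $\|v(w^k)-t^k\|$ and $\|t^k-t\|$ are at most $b\,t_{\min}$. Hence $\|v(w^k)-t\|\le2b\,t_{\min}=\sigma\zeta t_{\min}$, which gives (3.7).

*Step B. The inner loop.* By (3.3) and (3.7), at the end of every pass

$$
\sum_iN_i\le\frac{50b}{18}<3b.
$$

A pass with $\alpha<\min\{1,T-\tau\}$ ends in a rescaling, because $\alpha$ is maximal. At most $T$ passes have $\alpha=\min\{1,T-\tau\}$. The loop therefore ends after at most $203b$ passes, and $|J|<3b$ throughout. By Lemma 2.2, it uses at most $2\cdot203b+3b=409b$ solves and the stated number of further operations.

At the end of the loop, $\tau=T=200b\ge4\omega$. Lemma 3.1 gives $w^{k+1}\in\mathcal F^+$ and $v(w^{k+1})\ge Tt/(\omega+T)\ge\frac45t$. By (3.3) and (3.7),

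$$
\|v(w^{k+1})-t\|^2\le\frac{50b\,\zeta^2t_{\min}^2}{200b}=\Big(\frac b\sigma\,t_{\min}\Big)^2 .
$$

This completes the induction.

*Step C. The duality gap.* For $k\le k_0$ we have $t^k=\max\{t^0,\sigma^kt^0_{\min}e\}$, and $k_0$ is the first index at which all components are equal. Consequently $t^k=\sigma^{2k_0-k}t^0_{\min}e$ for $k\ge k_0$. Since $b/\sigma<\sqrt m$, (3.6) implies

$$
\|v(w^k)\|\le2\sqrt m\,\sigma^{2k_0-k}t^0_{\min}\le2\sigma^{2k_0-k}\|v(w^0)\|.
$$

Squaring gives (3.5). The last assertion is Lemma 2.1(ii). □

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $0<\varepsilon<1$ and $L=\log(2\kappa/\varepsilon)$. The duality gap is at most $\varepsilon$ times its initial value after*

$$
2+\Big\lceil\frac{L}{\log(1+b/\sqrt m)}\Big\rceil
$$

*iterations. In particular:*

(i) *If $b\le\sqrt m$, the method needs $O(\sqrt m\,L/b)$ factorizations, $O(\sqrt m\,L)$ solves and $O((n+m+l)\sqrt m\,L)$ further operations. For $b=\lfloor\sqrt m\rfloor$, the number of factorizations is $O(L)$.*

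(ii) *If $m\ge2$ and $b=\lceil m^{1/2+\delta}\rceil$ with $0<\delta<\frac12$, it needs $O(1+L/(\delta\log m))$ factorizations, with $O(m^{1/2+\delta})$ solves for each.*

*Proof.* We have $2k_0\le2+\log\kappa/\log\sigma$, so the iteration count follows from (3.5). For (i), use $\log\sigma\ge b/(2\sqrt m)$, $\ b^2\le m$ and $L\ge\log2$. For (ii), use $\log\sigma\ge\delta\log m$. □

**Remark 3.1.** Theorem 3.1 and Corollary 3.1, apart from the statement about $f_0$, also hold for the monotone linear complementarity problem $s=G\lambda+h$, $\lambda\ge0$, $s\ge0$, $\lambda^{\mathrm T}s=0$, given a strictly feasible point. The coefficient matrix is then $\mathrm{diag}(s)+\mathrm{diag}(\lambda)G$. Parts (i) and (iii) of Lemma 2.1 follow as before from $\Delta\lambda^{\mathrm T}G\Delta\lambda\ge0$. The symmetry of $P$ was used only to obtain a new row of $P_{JJ}$, and this row can instead be read from the stored columns $Pe_j$, $j\in J$.

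## 4. Sharpness of the rate

Suppose that Algorithm 2.1 starts at a central point with $\lambda^0=s^0=e$, where the gap is $m$. Then $t=e/\sigma$ and $\omega=T/(4\sigma^2)$. By (3.4), the first iteration gives

$$
(\lambda^1)^{\mathrm T}s^1\le\frac{5m}{4\sigma^2+1}\le m\Big(1+\frac{4b}{5\sqrt m}\Big)^{-2}.\tag{4.1}
$$

This iteration sees the constraint matrix only through $O(b)$ solves with $M(e,e)$. We now show that the form of (4.1) cannot be improved, whatever additional computation is allowed.

**Theorem 4.1.** *Let $b\ge1$ be an integer, let $m\ge44b$ be even, and put $n=m/2$. Consider the linear programs (P) with $H=0$, $l=0$, $g=2e$ and $h=e$ that satisfy (A1) and for which $x=0$, $\lambda=s=e$ belongs to $\mathcal F^+$.*

*Suppose that a deterministic procedure accesses $A$ only through $b$ solves with $M(e,e)$, with arbitrary adaptively chosen right-hand sides, and then returns $(x,\lambda)$. Then, for one of these programs, either the returned pair is not primal-dual feasible or*

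$$
\lambda^{\mathrm T}(h-A^{\mathrm T}x)\ge m\Big(1+\frac{88b}{\sqrt m}\Big)^{-2}.\tag{4.2}
$$

*Proof. Step A. A family of programs.* For an orthogonal $n\times n$ matrix $C$, let

$$
A^{\mathrm T}=-\begin{pmatrix}I+C\\ I-C\end{pmatrix}.
$$

Then $AA^{\mathrm T}=4I$ and $Ae=-2e$, so the program belongs to the stated class. The solution of $M(e,e)(\xi,\eta)=(r_1,r_2)$ is

$$
\xi=(r_1+Ar_2)/4,\qquad \eta=A^{\mathrm T}\xi-r_2 .
$$

A solve can therefore be answered with one product with $C^{\mathrm T}$ and one with $C$. It suffices to treat a procedure that asks for $2b$ such products.

The $n$-dimensional space $\ker A$ consists of the vectors $((I-C)x',(I+C)x')$. Hence a feasible pair has the form

$$
s=\begin{pmatrix}e+(I+C)x\\ e+(I-C)x\end{pmatrix}\ge0,\qquad
\lambda=\begin{pmatrix}e+(I-C)x'\\ e+(I+C)x'\end{pmatrix}\ge0.
$$

Here $x'+e$ is the mean of the two halves of $\lambda$, so $x'$ is determined by the output without knowledge of $C$. Since $s-e$ and $\lambda-e$ are orthogonal,

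$$
\lambda^{\mathrm T}s=(n+2e^{\mathrm T}x)+(n+2e^{\mathrm T}x').\tag{4.3}
$$

Put $\nu=8b+3$, so that $2\nu\le n$. Put $\gamma=2\nu/\sqrt m$, and define $\varphi\in(0,\pi/2)$ by $\tan\varphi=1/(2\gamma)$. Let $U$ be the span of the vectors $e_{2j-1}-e_{2j}$, $1\le j\le\nu$, and let $u_0=e/\sqrt n$, which is orthogonal to $U$. For an orthonormal basis $u_1,\dots,u_\nu$ of $U$, define

$$
\begin{aligned}
Cu_0&=-u_0\cos\varphi+u_1\sin\varphi,\\
Cu_j&=u_{j+1}\qquad(1\le j<\nu),\\
Cu_\nu&=u_0\sin\varphi+u_1\cos\varphi,
\end{aligned}
$$

and let $C$ be the identity on the orthogonal complement of $u_0,\dots,u_\nu$. This matrix is orthogonal.

*Step B. Answering the queries.* We choose the basis while the procedure runs. Suppose that the first $j$ and the last $j$ basis vectors have been fixed, initially with $j=0$.

When a vector $\xi$ is submitted, choose $u_{j+1}$ so that the projection of $\xi$ onto $U$ lies in the span of $u_{j+1}$ and the vectors already fixed. Then fix $u_{j+2}$, $u_{\nu-j}$ and $u_{\nu-j-1}$ arbitrarily, subject to orthonormality. Both $C\xi$ and $C^{\mathrm T}\xi$ are now determined, however the basis is later completed. We return the requested product and increase $j$ by two.

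After $2b$ products, $8b$ basis vectors are fixed and a three-dimensional subspace of $U$ remains. Once the procedure has returned its output, we choose $u_{4b+1}$ in this subspace orthogonal to both $x$ and $x'$, and complete the basis. All answers are correct for the resulting matrix $C$.

*Step C. The gap.* Assume that the output is feasible. Put

$$
\psi=-e^{\mathrm T}x/n,\qquad \xi_j=u_j^{\mathrm T}x/\sqrt n,\qquad \eta=(I-C)x,
$$

and let $\eta_U$ be the projection of $\eta$ onto $U$. The vector $\eta$ lies in the span of $u_0$ and $U$, so

$$
0\le e+\eta=\beta e+\eta_U,\qquad \beta=1-(1+\cos\varphi)\psi-\xi_\nu\sin\varphi.\tag{4.4}
$$

The vector $\eta_U$ has at most $2\nu$ nonzero components, and they come in opposite pairs. Thus (4.4) implies $\beta\ge0$ and $\|\eta_U\|\le\beta\sqrt{2\nu}$. It follows that

$$
\frac1{\sqrt n}\sum_{j=1}^\nu|u_j^{\mathrm T}\eta|\le\sqrt{\frac\nu n}\,\|\eta_U\|\le\gamma\beta.
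$$

From the definition of $C$,

$$
\frac{u_1^{\mathrm T}\eta}{\sqrt n}=\xi_1+\psi\sin\varphi-\xi_\nu\cos\varphi,\qquad
\frac{u_j^{\mathrm T}\eta}{\sqrt n}=\xi_j-\xi_{j-1}\quad(2\le j\le\nu).
$$

Sum these separately over $j\le4b+1$ and over $j>4b+1$. Since $\xi_{4b+1}=0$, we get

$$
|\psi\sin\varphi-\xi_\nu\cos\varphi|+|\xi_\nu|\le\gamma\beta.
$$

Hence $|\xi_\nu|\le\gamma\beta$ and $\psi\sin\varphi\le\gamma\beta$. By the choice of $\varphi$,

$$
|\xi_\nu|\sin\varphi\le\beta/2,\qquad \psi\sin\varphi\tan\varphi\le\beta/2.
$$

The first inequality and (4.4) give $\beta/2\le1-(1+\cos\varphi)\psi$. Combining this with the second gives $\psi(1+\sec\varphi)\le1$. Therefore

$$
\frac{n+2e^{\mathrm T}x}{n}=1-2\psi\ge\frac{\sec\varphi-1}{\sec\varphi+1}=\big(\sqrt{1+4\gamma^2}+2\gamma\big)^{-2}\ge(1+4\gamma)^{-2}.
$$

We used only $e+(I-C)x\ge0$ and $u_{4b+1}^{\mathrm T}x=0$, so the same bound holds for $x'$. Finally, $4\gamma\le88b/\sqrt m$, and (4.2) follows from (4.3). □

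**Remark 4.1.** Let $m$ be even and $409\le b\le m/44$. By (4.1) and (4.2), the largest factor by which $b$ solves with the Newton matrix at a central point can deterministically be guaranteed to divide the gap is $(1+\Theta(b/\sqrt m))^2$. Theorem 4.1 concerns one iteration with that matrix. It is not a lower bound for randomized methods or for complete runs with several matrices.

## 5. Computational cost

The results above are worst-case bounds, and no numerical experiments were carried out. Table 1 lists the work needed to divide the gap by a fixed constant, starting near the central path.

Table 1: Work per digit of accuracy.

| Method | Factorizations | Solves |
|---|---|---|
| Short-step path following [11, 19, 24] | $O(\sqrt m)$ | $O(\sqrt m)$ |
| Partial updating [7, 10, 19], carried out with solves | $O(1)$ | $O(m)$ |
| Algorithm 2.1, $b\le\sqrt m$ | $O(\sqrt m/b)$ | $O(\sqrt m)$ |
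| Algorithm 2.1, $b=\lfloor\sqrt m\rfloor$ | $O(1)$ | $O(\sqrt m)$ |

Suppose that a factorization costs $C_F$ operations and a solve costs $C_S\ge n+m+l$. By Corollary 3.1(i), the total cost is

$$
O\big((C_F+\sqrt m\,C_S)L\big),\tag{5.1}
$$

compared with $O(\sqrt m\,(C_F+C_S)L)$ for short steps. The factors are never modified, so (5.1) holds for any exact linear solver. Whenever $C_F\ge\sqrt m\,C_S$, one digit of (P) costs only a constant multiple of one factorization.

As an illustration, take the constraints $x\ge0$, so that $n=m$ and (1.1) reduces to $H$ plus a positive diagonal matrix. Table 2 uses ordinary Cholesky factorization, with nested dissection [17] when $H$ has the sparsity pattern of a grid.

Table 2: Upper bounds on operations per digit, with constants omitted.

| Structure of $H$ | $C_F$ | $C_S$ | Short steps | Algorithm 2.1 |
|---|---|---|---|---|
| Square grid | $m^{3/2}$ | $m\log m$ | $m^2$ | $m^{3/2}\log m$ |
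| Cubic grid | $m^2$ | $m^{4/3}$ | $m^{5/2}$ | $m^2$ |

For dense linear programs, and for those with small separators, specialized data structures and fast matrix multiplication give comparable or better running times [2, 4, 25]. We claim no improvement of those bounds.

## 6. Concluding remarks

Under (A1) and (A2), the $O(\sqrt m)$ linear systems that an interior point method needs per digit of a convex quadratic program can share $O(1)$ coefficient matrices. Between factorizations, it is enough to change the weights of $O(\sqrt m)$ constraints. In the setting of Theorem 4.1, the resulting progress per factorization is the best possible up to constants.

The constants in Algorithm 2.1 were chosen to keep the proofs short, and rounding errors have not been analyzed. We do not know whether $m$ can be replaced by the rank of $A$, as in [13], while keeping the number of factorizations polylogarithmic. It also remains open whether a similar bound holds for nonlinear convex constraints, where changing one multiplier can alter the Hessian of the Lagrangian by a matrix of high rank.
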